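# Range-Restricted Interpolation: Exact Conditions and the Size of Interpolants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly when two first-order formulas have a range-restricted Craig-Lyndon interpolant, for both notions of range-restriction in Wernhard's interpolation theorem. The inputs are arbitrary and may contain functions, free variables and axiomatized built-in predicates such as equality. The interpolant can be chosen Horn if the first input is Horn. We show that the free-variable part of Wernhard's theorem is false as stated, and replace it by a necessary and sufficient condition. We extend the corrected theorem to equality, provided that the restricting occurrences of variables are not below functions. For function-free, equality-free range-restricted sentences, any closed clausal tableau of size $n$ yields a range-restricted interpolant of dag size $O(n)$. In contrast, formula size $2^{n^{\varepsilon}}$ can be unavoidable, and short resolution refutations do not guarantee polynomial dag size.

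## 1 Introduction

We characterize the pairs of first-order formulas that have a range-restricted Craig-Lyndon interpolant. The question comes from query reformulation [3,4]. Given a query $Q$ and a knowledge base $K$, one looks for a formula over certain target symbols that is equivalent to $Q$ under $K$. It can be obtained as an interpolant of $K\land Q$ and $\lnot K'\lor Q'$, where the primes indicate that all other symbols are renamed. To be evaluated on a database, it should draw the values of its variables from stored relations. Range-restriction in the sense of Van Gelder and Topor (VGT) [13] guarantees this.

Wernhard [16, Theorem 10] gave sufficient conditions for an entailment $F\models G$ to have such an interpolant. They use U-range-restriction, a weaker property that constrains only universal variables. His theorem has three parts.

1. If $F$ is U-range-restricted, then so is some interpolant.
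2. If $F$ and $\lnot G$ are U-range-restricted sentences, then some interpolant is VGT-range-restricted.
3. The same is claimed with free variables, under three further syntactic conditions.

The conditions of the third part exclude, for example, disjointness constraints. Equality is left open in [16], where it is noted that the reflexivity axiom is not range-restricted.

We strengthen this theorem as follows.

- **Exact conditions.** For arbitrary inputs and any target vocabulary, we give conditions that are necessary and sufficient, both in terms of models and as unsatisfiability of a clause set (Theorem 6).
- **Free variables and equality.** The third part has a counterexample (Example 2). We give the correct condition. We also extend all three parts to equality when restricting occurrences are not below functions, a proviso that cannot be dropped (Theorem 7).
- **Query reformulation.** Without equality, a VGT-range-restricted query that is definable under a U-range-restricted knowledge base has a VGT-range-restricted definition. No further condition is needed (Corollary 15).
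- **Size.** The method of [16] first converts a tableau to *hyper* form, which is not a polynomial operation. For function-free, equality-free sentences we obtain linear size when subformulas are shared. We prove that without sharing no method avoids exponential size (Theorem 16).

**Structure of the Paper.** Section 2 fixes notation. Section 3 states and proves the main results. Section 4 applies them to query reformulation, and Sect. 5 treats size. Section 6 discusses related work and open issues.

## 2 Notation and Preliminaries

### 2.1 Notation

Formulas are built from atoms, $\top$ and $\bot$ with $\lnot,\land,\lor,\forall,\exists$. Implication is an abbreviation, and constants are functions of arity 0. The set of free variables of $F$ is $\mathrm{Var}(F)$. Structures interpret all symbols under consideration. They also interpret free variables, which we often treat as constants. The domain of a structure $M$ is $|M|$.

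A *vocabulary* is a finite set of functions and of pairs $\langle p,+\rangle$ and $\langle p,-\rangle$, where $p$ is a predicate. The vocabulary $\mathrm{Voc}(F)$ consists of the functions of $F$ and its predicates with the polarities in which they occur. A *Horn formula* is obtained with $\land,\forall,\exists$ from clauses that have at most one positive literal. The *size* of a formula is its number of symbols. Its *dag size* is the size of a representation in which repeated subformulas are stored once.

Every predicate is declared to be either a *range predicate* or *built-in*. Only range predicates can restrict variables. In the *plain setting*, which is that of [16], there are no built-in predicates.

Unless stated otherwise, $\models$ gives no special meaning to any predicate. Equality is treated as a built-in predicate, with the Horn sentence $\mathrm{Eq}$ stating that it is a congruence for the finitely many symbols at hand.

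### 2.2 Clausal Tableaux

A *clausal form* of a formula is a clause set obtained by conversion to prenex CNF and Skolemization. Its variables are read universally. We assume that it does not contain the empty clause, which can be replaced by two complementary unit clauses with a fresh predicate.

A *tableau* for a clause set is a finite tree with a literal at each node other than the root. The literals at the children of each inner node must form an instance of a clause in the set. These instances are the *tableau clauses*. A tableau is *closed* if each branch contains complementary literals. Its size is the number of symbols in its labels. A clause set is unsatisfiable iff it has a closed tableau (see [15]).

### 2.3 Interpolants

For a vocabulary $\Sigma$, a *$\Sigma$-interpolant* of $F$ and $G$ is a formula $H$ with
$$F\models H,\qquad H\models G,\qquad \mathrm{Voc}(H)\subseteq\Sigma,\qquad \mathrm{Var}(H)\subseteq \mathrm{Var}(F)\cap\mathrm{Var}(G).$$
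For $\Sigma=\mathrm{Voc}(F)\cap\mathrm{Voc}(G)$ it is a *Craig-Lyndon interpolant*.

In logic with equality, $=$ is admitted in both polarities. The Craig-Lyndon interpolants are then the $\Sigma$-interpolants of $\mathrm{Eq}\land F$ and $\mathrm{Eq}\to G$, where $\Sigma$ is $\mathrm{Voc}(F)\cap\mathrm{Voc}(G)$ together with $\langle =,+\rangle$ and $\langle =,-\rangle$.

We use the Craig-Lyndon theorem: with or without equality, $F\models G$ implies that a Craig-Lyndon interpolant exists [7,10], [6, Theorem 2.5].

## 3 Interpolation and Range-Restriction

### 3.1 Notions of Range-Restriction

A *normal form pair* of $F$ consists of two prenex formulas equivalent to $F$. They have the same prefix and propositionally equivalent matrices, one in CNF and one in DNF. Their vocabulary and free variables are among those of $F$.

**Definition 1.** A formula $F$ is *VGT-range-restricted* if it has a normal form pair with the following properties.

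- **(V1)** Each universal variable in a clause of the CNF occurs in a negative range literal of that clause.
- **(V2)** Each existential variable in a conjunctive clause of the DNF occurs in a positive range literal of that conjunctive clause.
- **(V3)** Each free variable of $F$ occurs in a positive range literal of every conjunctive clause of the DNF.

It is *U-range-restricted* if it has a pair with (V1). It is *flatly* U-range-restricted if, in addition, the occurrences required by (V1) can be chosen not below any function.

In the plain setting these are the notions of [16], with the choice of normal forms left free. Our constructions do not exploit this freedom: they give prenex formulas whose pairs are obtained by the distributive laws.

Theorem 10.iii of [16] claims a VGT-range-restricted Craig-Lyndon interpolant whenever $F\models G$, both $F$ and $\lnot G$ are U-range-restricted, $\mathrm{Var}(F)=\mathrm{Var}(G)=X$, and the following hold.

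1. No clause of $F$ has only negative literals.
2. Each clause of $\lnot G$ with only negative literals contains all of $X$.
3. In each clause of $\lnot G$, any member of $X$ that occurs does so in a negative literal.

**Example 2.** Let $F=G=\lnot q\lor p(x)$. The clauses of $\lnot G$ are $q$ and $\lnot p(x)$, so all these hypotheses hold. Every interpolant is equivalent to $F$. It therefore has $x$ free and is true when all predicates are false everywhere. By (V3), a VGT-range-restricted formula with a free variable is false in such a structure. So the claimed interpolant does not exist.

The gap in the proof in [16, App. A] is that its invariant is asserted for inner nodes only, while the induction step also assumes it for children that are leaves.

### 3.2 Links, Bounds and Test Sets

The obstruction to a range-restricted interpolant will be a pair of overlapping models.

**Definition 3.** A *$\Sigma$-link* from $M$ to $N$ is a possibly empty set $P\subseteq |M|\cap|N|$ with the following properties, where $n$ is the arity of $p$.

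- **(L1)** For each function $f\in\Sigma$, $f^M$ and $f^N$ agree on tuples from $P$. In each of $M$ and $N$, the value of $f$ lies in $P$ if and only if all its arguments do.
- **(L2)** If $\langle p,+\rangle\in\Sigma$, then $p^M\cap P^n\subseteq p^N$. If $p$ is moreover a range predicate, then $p^M\subseteq P^n$.
- **(L3)** If $\langle p,-\rangle\in\Sigma$, then $p^N\cap P^n\subseteq p^M$. If $p$ is moreover a range predicate, then $p^N\subseteq P^n$.

The link is *total* if $P=|M|$. A *weak link* is defined in the same way, without the "only if" in (L1).

**Definition 4.** A formula $F$ *bounds* a variable $x$ in $\Sigma$ if $F\models B_x$ for some finite, possibly empty disjunction $B_x=\bigvee_i\exists\bar z_i\,\alpha_i$. Here each $\alpha_i$ is a range atom that contains $x$ and has $\mathrm{Voc}(\alpha_i)\subseteq\Sigma$, and $\bar z_i$ lists all its other variables. We call $B_x$ a *bound*.

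We next express the existence of a link by clauses. There are two *sides*, $\mathsf F$ and $\mathsf G$, and $\bar s$ is the side opposite to $s$. Put
$$\Sigma_{\mathsf F}=\{p:\langle p,+\rangle\in\Sigma\},\qquad \Sigma_{\mathsf G}=\{p:\langle p,-\rangle\in\Sigma\}.$$
Side $\mathsf F$ starts from a clausal form of $F$, chosen Horn if $F$ is Horn. Side $\mathsf G$ starts from a clausal form of $\lnot G$. Free variables are read as constants.

On side $s$, replace each predicate $p$ by a fresh copy $p_s$, and each function outside $\Sigma$ by a fresh copy. These function copies, the Skolem functions and one more fresh constant are the *$s$-private* functions. We also introduce unary predicates $\mathit{dom}_s$ for the domain and $\mathit{com}_s$ for the common part. For each $p\in\Sigma_s$ we introduce a *channel* predicate $p^s$, which is a range predicate iff $p$ is. A unary predicate applied to a tuple stands for the conjunction over its components.

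**Definition 5.** The *test set* $T(F,G,\Sigma)$ is $T_{\mathsf F}\cup T_{\mathsf G}$, where $T_s$ has the following clauses.

- **(T1)** $\mathit{dom}_s(\bar x)\to C$, for each renamed clause $C$ of side $s$, with variables $\bar x$.
- **(T2)** $\mathit{com}_s(x)\to \mathit{dom}_s(x)$, and $\mathit{dom}_s(\bar x)\to \mathit{dom}_s(f(\bar x))$ for each $f$ that is in $\Sigma$ or $s$-private.
- **(T3)** $\mathit{com}_s(\bar x)\to \mathit{com}_s(f(\bar x))$ and $\mathit{com}_s(f(\bar x))\to \mathit{com}_s(x_i)$, for $f\in\Sigma$ and all $i$.
- **(T4)** $p^r(\bar x)\to \mathit{com}_s(x_i)$, for each range channel $p^r$ of either side $r$ and all $i$.
- **(T5)** For $p\in\Sigma_s$: the clause $p_s(\bar x)\to p^s(\bar x)$ if $p$ is a range predicate, and $\mathit{com}_s(\bar x)\land p_s(\bar x)\to p^s(\bar x)$ if $p$ is built-in.
- **(T6)** $p^{\bar s}(\bar x)\to p_s(\bar x)$, for $p\in\Sigma_{\bar s}$.

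### 3.3 Results on Range-Restricted Interpolation

**Theorem 6 (Existence of Range-Restricted Interpolants).** *Let $F$ and $G$ be arbitrary formulas and let $\Sigma$ be a vocabulary. Let $X=\mathrm{Var}(F)\cap\mathrm{Var}(G)$, and let $Y$ be the set of members of $X$ that $F$ bounds in $\Sigma$.*

**(i)** *The following are equivalent.*

- *(a) $F$ and $G$ have a U-range-restricted $\Sigma$-interpolant.*
- *(b) There is no total $(\Sigma\cup X)$-link from a model of $F$ to a model of $\lnot G$.*
- *(c) $T(F\land\forall x\,e(x),\;G,\;\Sigma\cup X\cup\{\langle e,+\rangle\})$ is unsatisfiable, where $e$ is a fresh range predicate.*

**(ii)** *The following are equivalent.*

- *(a) $F$ and $G$ have a VGT-range-restricted $\Sigma$-interpolant.*
- *(b) There is no $(\Sigma\cup Y)$-link from a model of $F$ to a model of $\lnot G$.*
- *(c) $T(F,G,\Sigma\cup Y)$ is unsatisfiable.*

**(iii)** *In both cases, an interpolant as in (a) can be computed in polynomial time from any closed tableau for the test set, together with bounds for the members of $Y$ in case (ii). Its dag size is linear in the size of these data.*

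**(iv)** *In both cases, if (a) holds and $F$ is Horn, then some interpolant as in (a) is Horn.*

By Sect. 2.3 the theorem applies to logic with equality, without any restriction on functions. Other finitely axiomatized background theories can be added to both sides in the same way.

For range-restricted inputs the conditions simplify.

**Theorem 7 (Transfer of Range-Restriction).** *Let $F\models G$, either in the plain setting or in logic with equality, with $=$ as the only built-in predicate. In the second case, read each hypothesis "U-range-restricted" below as "flatly U-range-restricted".*

**(i)** *If $F$ is U-range-restricted, then there is a U-range-restricted Craig-Lyndon interpolant.*

**(ii)** *If $F$ and $\lnot G$ are U-range-restricted sentences, then there is a VGT-range-restricted Craig-Lyndon interpolant.*

**(iii)** *Let $F$ and $\lnot G$ be U-range-restricted. Let $Z$ be the set of their common free variables that $F$ does not bound in $\mathrm{Voc}(F)\cap\mathrm{Voc}(G)$. There is a VGT-range-restricted Craig-Lyndon interpolant if and only if $F\models\forall Z\,G$.*

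*In each case the interpolant can be chosen Horn if $F$ is Horn.*

In the plain setting, (i), (ii) and their Horn versions are the statements of [16]. Part (iii) covers every case in which the conclusion of [16, Theorem 10.iii] is true.

### 3.4 Proving Necessity – Preservation along Links

**Lemma 8.** *Let $H$ be a sentence with $\mathrm{Voc}(H)\subseteq\Sigma$, and let $M\models H$. Then $N\models H$ in each of the following cases.*

1. *$H$ is VGT-range-restricted and there is a $\Sigma$-link from $M$ to $N$.*
2. *$H$ is U-range-restricted and there is a total $\Sigma$-link from $M$ to $N$.*
3. *$H$ is flatly U-range-restricted and there is a total weak $\Sigma$-link from $M$ to $N$.*

*Proof.* Let $P$ be the link and suppose $N\not\models H$. Take a normal form pair that witnesses the restriction. In its evaluation game, fix winning strategies for the existential player in $M$ and for the universal player in $N$.

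We define assignments $\mu$ into $M$ and $\nu$ into $N$ along the prefix. For an existential variable $v$, the first strategy supplies $\mu(v)$. We put $\nu(v)=\mu(v)$ if this lies in $P$, and choose $\nu(v)$ arbitrarily otherwise. For a universal variable, the second strategy supplies $\nu(v)$, which is copied to $\mu(v)$ in the same way. Call $v$ *common* if $\mu(v)=\nu(v)\in P$.

Since both strategies win, some conjunctive clause $D$ of the DNF is true in $(M,\mu)$, and some clause $C$ of the CNF is false in $(N,\nu)$. Neither contains complementary literals, and $D$ entails $C$ propositionally. Hence they share a literal $\ell$.

Let $v$ be a universal variable of $C$. By (V1), it occurs in a range atom that is negated in $C$ and so is true in $(N,\nu)$. By (L3), the arguments of that atom have values in $P$. Hence $\nu(v)\in P$, by (L1) in cases 1 and 2 and by flatness in case 3. So $v$ is common.

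Each existential variable of $D$ is common too. In case 1 this follows in the same way from (V2), (L2) and (L1). In cases 2 and 3 it follows from $P=|M|$.

Thus all variables of $\ell$ are common, and its arguments have the same values, lying in $P$, in both structures. But $\ell$ is true in $(M,\mu)$ and false in $(N,\nu)$. This contradicts (L2) if $\ell$ is positive and (L3) if it is negative. ∎

### 3.5 Proving Sufficiency – Extraction from Arbitrary Tableaux

We describe the extraction in a general form, as it is used again in Sect. 5. Let $T_{\mathsf F}$ and $T_{\mathsf G}$ be clause sets. Assume that each function is *shared*, $\mathsf F$-private or $\mathsf G$-private, and that $T_s$ contains no $\bar s$-private function. For each side $s$, fix a set $O_s$ of predicates that includes all those that occur positively in $T_s$ and negatively in $T_{\bar s}$.

Take a closed tableau for $T_{\mathsf F}\cup T_{\mathsf G}$. Make it ground by replacing all variables with a fresh $\mathsf F$-private constant. Prune it so that each leaf has an ancestor with the complementary literal. Give each tableau clause a side $s$ such that it is an instance of a clause of $T_s$.

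The first step follows the idea of simulating tree resolution by negative resolution (cf. [5]).

**Lemma 9.** *In polynomial time, the tableau clauses can be listed as $C_1,\dots,C_m$, one for each inner node, and given sets of atoms $S_1,\dots,S_m$ such that:*

1. *$S_1=\emptyset$.*
2. *If $\lnot\alpha$ is in $C_i$, then $\alpha\in S_i$.*
3. *For each positive literal $\alpha$ of $C_i$ there is an index $j(i,\alpha)>i$ with $S_{j(i,\alpha)}\subseteq S_i\cup\{\alpha\}$.*

*Proof.* For each inner node $u$ we build a binary tree $D(u)$ with literals on its edges. Let $u_1,\dots,u_k$ be those children of $u$ that are inner nodes. The tree $D(u)$ consists of a chain of $k$ branching nodes followed by a leaf, which carries the clause formed by all children of $u$. At the $h$-th branching node, one edge carries the literal of $u_h$ and leads to $D(u_h)$. The other carries its complement and continues the chain.

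Consider the tree built for the root. The path to $D(u)$ carries all literals of the tableau branch to $u$. Hence the path to each leaf carries the complement of every literal in its clause. The chain supplies the complements for inner children, and the tableau branch supplies them for the other children.

At each branching node put the negative edge on the left. Let $C_1,\dots,C_m$ be the leaf clauses from left to right, and let $S_i$ be the set of positive labels on the path to $C_i$. Claims 1 and 2 follow.

If $\alpha$ is a positive literal of $C_i$, the path to $C_i$ leaves some node by an edge $\lnot\alpha$. Let $j(i,\alpha)$ be the index of the leftmost leaf below the edge $\alpha$ of that node. This gives claim 3. ∎

For $i=m,\dots,1$ define the following, where $\alpha$ ranges over the positive literals of $C_i$:
$$I_i=\begin{cases}\ \bigvee_\alpha\,(\alpha\land I_{j(i,\alpha)})&\text{if $C_i$ has side }\mathsf F,\\[2pt] \ \bigwedge_\alpha\,(\lnot\alpha\lor I_{j(i,\alpha)})&\text{if $C_i$ has side }\mathsf G.\end{cases}$$
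If $C_i$ has side $s$ and the predicate of $\alpha$ is in $O_s$, we say that $\alpha$ is *sent* by $s$. If $\alpha$ is not sent, the parenthesis is replaced by $I_{j(i,\alpha)}$ alone. Empty disjunctions are $\bot$ and empty conjunctions are $\top$.

We now apply interpolant lifting [9,15]. A term is *$s$-private* if its outermost function is. A *parameter* of a ground term or atom is a private subterm with an occurrence that is not inside another private term. List all private subterms of the tableau as $t_1,\dots,t_k$, subterms first. Let $E^\uparrow$ be the result of replacing in $E$ each outermost occurrence of a private term $t_i$ by a fresh variable $z_i$. The *extracted sentence* is
$$H=Q_1z_1\dots Q_kz_k\ I_1^\uparrow ,$$
where $Q_i$ is $\exists$ if $t_i$ is $\mathsf F$-private and $\forall$ if it is $\mathsf G$-private.

The functions of $H$ are shared. Its positive literals have predicates in $O_{\mathsf F}$, and its negative literals have predicates in $O_{\mathsf G}$. With each $I_i^\uparrow$ stored once, $H$ is computed in polynomial time and has dag size linear in the size of the tableau.

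**Lemma 10.** *$T_{\mathsf F}\models H$ and $T_{\mathsf G}\models\lnot H$. If $T_{\mathsf F}$ is Horn, then distribution turns the matrix of $H$ into a conjunction of Horn clauses.*

*Proof.* Let $A_s$ be the set of tableau clauses of side $s$. Let $S_i^s$ be the set of atoms in $S_i$ whose predicate occurs negatively in $T_s$. We show by downward induction on $i$ that, propositionally,
$$A_{\mathsf F}\cup S_i^{\mathsf F}\models I_i\qquad\text{and}\qquad A_{\mathsf G}\cup S_i^{\mathsf G}\models\lnot I_i .$$
The two sides are dual, so let $C_i$ have side $\mathsf F$. Write $j$ for $j(i,\alpha)$.

An assignment that satisfies $A_{\mathsf F}\cup S_i^{\mathsf F}$ falsifies the negative literals of $C_i$, so it satisfies a positive literal $\alpha$. It then satisfies $S_j^{\mathsf F}$, hence $I_j$, and hence $I_i$.

Suppose that an assignment satisfies $A_{\mathsf G}\cup S_i^{\mathsf G}$ and the disjunct of $I_i$ for some $\alpha$. If the predicate of $\alpha$ occurs negatively in $T_{\mathsf G}$, then $\alpha$ is sent and so is true. In either case $S_j^{\mathsf G}$ is satisfied. By induction $I_j$ is false, a contradiction.

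For $i=1$ we obtain $A_{\mathsf F}\models I_1$ and $A_{\mathsf G}\models\lnot I_1$.

Now let $M\models T_{\mathsf F}$. For $\mathsf F$-private $t_i=f(u_1,\dots,u_r)$, let the existential player choose for $z_i$ the value of $f(u_1^\uparrow,\dots,u_r^\uparrow)$, which depends only on earlier variables. After any play, let $\mathrm{val}(u)$ be the value of $u^\uparrow$, for each subterm $u$ of the tableau. Then $\mathrm{val}$ commutes with all shared and $\mathsf F$-private functions.

Consequently, if $C\sigma\in A_{\mathsf F}$ with $C\in T_{\mathsf F}$, then $(C\sigma)^\uparrow$ has the truth value of $C$ under $x\mapsto\mathrm{val}(x\sigma)$, and so is true. As $A_{\mathsf F}$ entails $I_1$ propositionally, $I_1^\uparrow$ is true. Hence $M\models H$. The proof of $T_{\mathsf G}\models\lnot H$ is dual.

If $T_{\mathsf F}$ is Horn, each $I_i$ of side $\mathsf F$ is $\bot$, $I_j$ or $\alpha\land I_j$. The only disjunctions in $I_1$ then have the form $\lnot\alpha\lor I_j$, and the last claim follows by induction. ∎

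A universal variable of $H$ is *guarded* if each of its occurrences in the matrix lies in a subformula $\lnot\beta\lor\psi$, where $\beta$ is a range atom that contains the variable. For an existential variable we require a subformula $\beta\land\psi$ instead.

A guarded universal variable satisfies (V1) in the CNF obtained by distribution. This follows by induction on the matrix. All clauses of a guarding subformula $\lnot\beta\lor\psi$ contain $\lnot\beta$. For any other conjunction or disjunction, the variable is guarded in its immediate subformulas, and each clause is a union of clauses of these. Dually, a guarded existential variable satisfies (V2).

To find guards we follow paths through $I_1$. A *run* is a sequence $\alpha_1,\dots,\alpha_r$ with indices $i_1=1$ and $i_{h+1}=j(i_h,\alpha_h)$, where $\alpha_h$ is a positive literal of $C_{i_h}$. We say that $\alpha_h$ is *produced* by $C_{i_h}$ and by its side. Lemma 9 gives $S_{i_h}\subseteq\{\alpha_1,\dots,\alpha_{h-1}\}$. So every atom negated in $C_{i_h}$ appears in the run before $\alpha_h$.

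Each literal occurrence in $I_1$ stems from the last atom of a run. If an atom $\beta$ of that run is sent by $\mathsf G$, the occurrence lies in a subformula $\lnot\beta\lor\psi$. If $\beta$ is sent by $\mathsf F$, it lies in a subformula $\beta\land\psi$.

Call a clause set *safe* if each variable that occurs in a clause outside all private terms also has such an occurrence in a negative literal of that clause.

**Lemma 11.** *Let $T_s$ be safe. Suppose that an atom of a run is produced by side $s$ and has an $\bar s$-private parameter $t$. Then some earlier atom of the run has parameter $t$ and a predicate that occurs negatively in $T_s$.*

*Proof.* Let $C\sigma$ be the producing clause, with $C\in T_s$. Since $C$ contains no $\bar s$-private function, $t$ is a parameter of $x\sigma$ for a variable $x$ that occurs in $C$ outside all private terms. By safety, $t$ is a parameter of an atom negated in $C\sigma$. That atom appears earlier in the run. ∎

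We now return to test sets.

**Lemma 12.** *Let $F$ and $G$ be sentences.*

**(i)** *If $T(F,G,\Sigma)$ is satisfiable, then there is a $\Sigma$-link from a model of $F$ to a model of $\lnot G$.*

**(ii)** *From a closed tableau for $T(F,G,\Sigma)$ one can compute in polynomial time a prenex $\Sigma$-interpolant of linear dag size in which all variables are guarded. If $F$ is Horn, then its CNF is Horn.*

*Proof.* (i) Let $W$ be a model of the test set. By (T2), $\mathit{dom}_s^W$ is nonempty and closed under the functions of side $s$. Restrict $W$ to this set and undo the renaming of side $s$, interpreting any remaining symbols arbitrarily. By (T1), this gives a model $M$ of $F$ for side $\mathsf F$ and a model $N$ of $\lnot G$ for side $\mathsf G$.

Put $P=\mathit{com}_{\mathsf F}^W\cap \mathit{com}_{\mathsf G}^W$. It lies in both domains by (T2) and satisfies (L1) by (T3). Let $\langle p,+\rangle\in\Sigma$ and $\bar a\in p^M$. If $p$ is a range predicate or $\bar a$ is a tuple from $P$, then $p^{\mathsf F}(\bar a)$ holds by (T5), and $\bar a\in p^N$ follows from (T6). Here, for a range predicate, (T4) puts the components of $\bar a$ into $P$. This proves (L2), and (L3) is symmetric.

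(ii) Let the shared functions be those of $\Sigma$, and let $O_s$ be the set of channels $p^s$. Take the extracted sentence and replace each $p^s$ by $p$. The result $H$ has $\mathrm{Voc}(H)\subseteq\Sigma$.

Any model of $F$ expands to a model of $T_{\mathsf F}$: choose Skolem functions, interpret copies and channels like their originals, and let $\mathit{dom}_{\mathsf F}$ and $\mathit{com}_{\mathsf F}$ hold everywhere. So $F\models H$ by Lemma 10, and likewise $\lnot G\models\lnot H$. If $F$ is Horn, so is $T_{\mathsf F}$, and Lemma 10 gives the Horn claim.

It remains to find guards. Both $T_{\mathsf F}$ and $T_{\mathsf G}$ are safe, by inspection of (T1)–(T6). The predicates that occur in both are exactly the channels.

Consider a run that ends in a channel atom with a $\mathsf G$-private parameter $t$. Let $\beta$ be its first atom that has parameter $t$ and a predicate occurring in $T_{\mathsf F}$. By Lemma 11, $\beta$ is produced by side $\mathsf G$. Hence it is a channel atom, produced by (T5) and sent by $\mathsf G$.

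Suppose that its predicate is built-in. By (T5), a $\mathit{com}_{\mathsf G}$-atom with parameter $t$ precedes $\beta$. Take the first such atom. It is not produced by (T3), where each parameter of the conclusion is a parameter of a premise. So it is produced by (T4), and an even earlier channel atom has parameter $t$. This contradicts the choice of $\beta$.

Thus $\beta$ is a range atom, and $\lnot\beta^\uparrow$ guards the occurrence of the variable for $t$. The argument for $\mathsf F$-private parameters is symmetric. ∎

### 3.6 Proofs of the Theorems

*Proof (Theorem 6).* We treat free variables as constants when applying Lemmas 8 and 12.

(i) Lemma 8 gives (a)⇒(b). A link for a vocabulary that contains $\langle e,+\rangle$ is total if it starts from a model of $\forall x\,e(x)$. So Lemma 12.i gives (b)⇒(c).

For (c)⇒(a), take the interpolant from Lemma 12.ii and replace all $e$-atoms by $\top$. This amounts to letting $e$ hold everywhere. As $e$ occurs in neither $F$ nor $G$, the result is a $\Sigma$-interpolant of $F$ and $G$. Since $e$ occurred only positively, the guards of universal variables are unaffected, and (V1) holds.

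(ii) Let $H$ be as in (a), and let $x\in\mathrm{Var}(H)$. By (V3), the positive range atoms with $x$ in the DNF of $H$ yield a disjunction $B_x$ as in Definition 4 with $H\models B_x$. So $\mathrm{Var}(H)\subseteq Y$, and Lemma 8 gives (b). Lemma 12.i gives (b)⇒(c).

For (c)⇒(a), let $H_0$ be the interpolant from Lemma 12.ii, and let $H$ be a prenex form of
$$H_0\land\bigwedge_{x\in Y}B_x .\tag{1}$$
It is a $\Sigma$-interpolant with free variables in $Y$. The bounds add no universal variables, and their existential variables occur only in positive range atoms. So (V1) and (V2) hold. Each conjunctive clause contains an atom from each $B_x$, which gives (V3).

(iii) This follows from Lemma 12.ii and the two constructions just given.

(iv) In case (i), take the CNF of the constructed interpolant. In case (ii) the same works if each bound has at most one disjunct. Such bounds exist when $F$ is Horn. Indeed, suppose that $F$ entails no single disjunct of a nonempty bound, and choose a countermodel for each disjunct. Their direct product satisfies $F$, because Horn formulas are preserved under products. It satisfies no disjunct, because the projections are homomorphisms. This is a contradiction. ∎

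*Proof (Theorem 7).* Let $\Sigma$ be the vocabulary of Craig-Lyndon interpolants, together with the common free variables. We prove two claims.

- If $F$ is U-range-restricted, there is no total $\Sigma$-link from a model of $F$ to a model of $\lnot G$.
- If $\lnot G$ is U-range-restricted as well, there is no such link at all.

With equality, "model" includes $\mathrm{Eq}$.

Suppose that $P$ is a link from $M$ to $N$ that violates one of the claims. After renaming elements, $P=|M|\cap|N|$. With equality, $=^M$ and $=^N$ are congruences that agree on $P$, by (L2) and (L3). In that case we factor both structures by them and identify the two classes of each element of $P$. Then $=$ is the identity in both structures. The intersection of the domains, again called $P$, is a weak link, and it is total if the original link was.

For the first claim let $W=|N|$, and let $*$ be an element of $W\setminus|M|$ if there is one. For the second let $W=|M|\cup|N|\cup\{*\}$, with $*$ new. Interpret functions on $W$ as follows.

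- A function of $F$ acts as in $M$ on tuples from $|M|$.
- A function of $G$ acts as in $N$ on tuples from $|N|$.
- All remaining values are $*$. None remain if $W=|M|=|N|$.

This is consistent by (L1). Let $M'$ and $N'$ have domain $W$, these functions, and the relations of $M$ and of $N$, respectively. If present, $=$ is the identity on $W$.

For the vocabulary and free variables of $F$, the set $|M|$ is a total weak link from $M$ to $M'$. In the plain setting it is even a link. To see this, let $f$ occur in $F$ and let $\bar a$ have a component outside $|M|$. Either $f(\bar a)=*$, or $f$ is shared and $\bar a$ is a tuple from $|N|$ with a component outside $P$. In the latter case $f(\bar a)\in|N|\setminus P$ by (L1). In both cases $f(\bar a)\notin|M|$.

Case 2 or 3 of Lemma 8 now gives $M'\models F$. We also have $N'\models\lnot G$. For the first claim this holds because $N'$ and $N$ agree on the symbols of $G$. For the second it follows by the symmetric argument.

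Let $H_0$ be an ordinary Craig-Lyndon interpolant of $F$ and $G$. Then $M'\models H_0$. The structures $M'$ and $N'$ have the same domain and functions. By (L2) and (L3), $p^{M'}\subseteq p^{N'}$ if $p$ occurs positively in $H_0$, and $p^{N'}\subseteq p^{M'}$ if it occurs negatively. Hence $N'\models H_0$, and so $N'\models G$. This contradiction proves both claims.

Parts (i) and (ii) now follow from Theorem 6.

For (iii), we saw in the proof of Theorem 6.ii that a VGT-range-restricted interpolant has no free variable in $Z$. So it entails $\forall Z\,G$, and $F\models\forall Z\,G$. Conversely, assume this entailment, and let $G_0$ be $G$ with $Z$ renamed to fresh variables. Then $F\models G_0$, and $F$ bounds all common free variables of $F$ and $G_0$. The second claim and Theorem 6.ii give a VGT-range-restricted interpolant of $F$ and $G_0$. It does not contain the fresh variables, so it entails $G$.

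The Horn statement follows from Theorem 6.iv, since $\mathrm{Eq}$ is Horn. ∎

**Example 13.** Flatness cannot be dropped from Theorem 7.ii. Let
$$F=\exists x\,f(x)=c,\qquad \lnot G=p(c)\land\forall x\,\lnot p(f(x)).$$
Both are U-range-restricted, and $F\models G$ with equality. Let $N$ consist of the terms $f^n(c)$, with $=$ the identity and $p^N=\{c\}$. Let $M$ consist of the terms $f^n(c)$ and $f^n(d)$, with $p$ empty and $=$ the congruence generated by $f(d)=c$. Then $|N|$ is a link from $M$ to $N$ for $f$, $c$ and $=$. By Theorem 6, there is no VGT-range-restricted Craig-Lyndon interpolant.

No decidable condition on the inputs can take the place of those in Theorem 6.

**Proposition 14.** *For either notion of range-restriction, the existence of a range-restricted Craig-Lyndon interpolant is semi-decidable. It is undecidable, even in the plain setting with $F=G$.*

*Proof.* For U-range-restriction, search for a closed tableau for the test set. For VGT-range-restriction, search for a set $Y'\subseteq X$, provable bounds for its members, and a closed tableau for $T(F,G,\Sigma\cup Y')$. Any success yields an interpolant by (1). If an interpolant exists, the search succeeds with $Y'=Y$.

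For undecidability, let $F=G=\varphi\land\forall x\,p(x)$, where $\varphi$ is a sentence and $p$ is fresh. If $\varphi$ is unsatisfiable, $\bot$ is an interpolant. Otherwise let $M\models F$. Form $M^*$ by adding an element $*$ that lies in no relation and is the value of every function application with an argument $*$. Then $|M|$ is a total link from $M$ to $M^*$, and $M^*\models\lnot G$. So neither kind of interpolant exists. ∎

## 4 Query Reformulation

For the entailments that arise from definability, the required bounds exist automatically. Fix a finite set of target symbols. Let $K'$ and $Q'$ be $K$ and $Q$ with all other symbols, except $=$, replaced by fresh copies.

**Corollary 15.** *Let $K$ be a U-range-restricted sentence, let $Q$ be VGT-range-restricted, and assume $K\land Q\models\lnot K'\lor Q'$. In each of the following cases there is a VGT-range-restricted formula $H$ over the target symbols with $K\models Q\leftrightarrow H$.*

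**(i)** *The setting is plain. Here $H$ can be chosen as a Craig-Lyndon interpolant of the entailment.*

**(ii)** *The logic has equality as its only built-in predicate, and all functions are constants. For each target constant $c$, $K$ entails $p(c)$ for some unary target predicate $p$. Here $H$ may contain $=$.*

*Proof.* Both $F=K\land Q$ and $\lnot G=K'\land\lnot Q'$ are U-range-restricted, the latter by (V2) for $Q$. In case (ii) they are flatly so. Any formula $H$ over the target symbols with $F\models H\models G$ satisfies $K\models Q\leftrightarrow H$, as one sees by interpreting the copies like their originals.

Apply Theorem 7.ii with the free variables read as constants. By construction (1), it then suffices to find a bound $B_x$ for each free variable $x$.

Let $J$ be an ordinary Craig-Lyndon interpolant of $F$ and $G$, in negation normal form and with bound variables distinct from free ones. In case (i), form $B_x$ from the atoms with $x$ that occur positively in $J$. In case (ii), let $B_x$ say that $x$ occurs at some position of some target range predicate.

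Suppose that $M\models F\land\lnot B_x$. Form $M^*$ as in Proposition 14, with $=$ the identity in case (ii). By Lemma 8, $M^*\models F$, and hence $M^*\models K\land J$. Also $B_x$ is false in $M^*$. We now change the values of free variables so that $x$ has value $*$ and $J$ stays true.

In case (i), change only $x$. The positive literals of $J$ with $x$ were false under all values of their other variables. The negative literals with $x$ become true. So $J$ stays true by monotonicity.

In case (ii), the value $a$ of $x$ lies in no target range relation, and so is not the value of a target constant. Exchanging $a$ and $*$ is therefore an automorphism for the target symbols. Apply it to the values of all free variables.

Since $K$ is a sentence, $K\land J$ still holds, and hence so does $Q$. By (V3), some range atom that contains $x$ is then true while $x$ has value $*$. This is impossible in $M^*$. ∎

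The condition on constants in (ii) can be met by adding target predicates $p_c$ with the definitions $p_c(c)\land\forall x\,(p_c(x)\to x=c)$. This amounts to letting $x=c$ restrict $x$, as in [13].

For example, let $K$ say that $u$ is the disjoint union of $r$ and $s$, let $Q=r(x)$, and let the targets be $u$ and $s$. The corollary applies, and $u(x)\land\lnot s(x)$ is a reformulation. The disjointness clause violates condition 1 of [16, Theorem 10.iii].

## 5 The Size of Range-Restricted Interpolants

Theorem 6.iii starts from a tableau for the test set. We now consider proofs of the original entailment, as in [16].

**Theorem 16 (Size).** *The following hold in the plain setting.*

**(i)** *Let $F$ be U-range-restricted, where the occurrences required by (V1) are not below any function that is absent from $G$. Take the corresponding clausal form of $F$ and a clausal form of $\lnot G$. From any closed tableau of size $n$ for these, a U-range-restricted Craig-Lyndon interpolant of dag size $O(n)$ can be computed in polynomial time. It is VGT-range-restricted if $F$ and $G$ are sentences and $\lnot G$ and its clausal form satisfy the symmetric hypothesis.*

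**(ii)** *For some $\varepsilon>0$ and infinitely many $n$, there are function-free U-range-restricted sentences $F$ and $\lnot G$ with the following properties. Their clausal forms have a closed tableau of size at most $n$, and $F$ and $G$ have a Craig-Lyndon interpolant of size at most $n$. Every U-range-restricted Craig-Lyndon interpolant has size at least $2^{n^\varepsilon}$.*

**(iii)** *There is a family of function-free U-range-restricted sentences $F$ and $\lnot G$ whose clausal forms have ground resolution refutations of polynomial size, but which have no U-range-restricted Craig-Lyndon interpolants of polynomial dag size.*

The lower bounds apply in particular to VGT-range-restricted interpolants. They rest on the following lemma.

Let $p$ be unary and let $\bar q=q_1,\dots,q_k$ be nullary predicates. For $w\in\{0,1\}^k$, let $M_w$ have one element, which satisfies $p$, and let it interpret $\bar q$ by $w$. Let $N_w$ extend $M_w$ by one element outside $p$.

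**Lemma 17.** *Let $F$ and $G$ be function-free sentences whose common predicates are among $p,\bar q$, and let $\bar q$ occur only positively in $F$. Every U-range-restricted Craig-Lyndon interpolant $H$ yields a monotone propositional formula that is true at $w$ if $M_w$ expands to a model of $F$, and false at $w$ if $N_w$ expands to a model of $\lnot G$. Its size and dag size exceed those of $H$ by at most a constant factor.*

*Proof.* Delete the quantifiers of $H$, replace $p$-atoms by $\top$, and move negations inward. The result is monotone, and it is true at $w$ iff $M_w\models H$. If $M_w$ expands to a model of $F$, then $M_w\models H$. If $N_w$ expands to a model of $\lnot G$, then $N_w\not\models H$. Since $|M_w|$ is a total link from $M_w$ to $N_w$, Lemma 8 then gives $M_w\not\models H$. ∎

*Proof (Theorem 16).* (i) Apply Sect. 3.5 with the two clausal forms as $T_{\mathsf F}$ and $T_{\mathsf G}$. The shared functions are the common functions and common free variables of $F$ and $G$. Put $O_s=\Sigma_s$ for $\Sigma=\mathrm{Voc}(F)\cap\mathrm{Voc}(G)$. By Lemma 10, the extracted formula is a Craig-Lyndon interpolant.

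The hypothesis makes $T_{\mathsf F}$ safe. An occurrence of a universal variable in a negative literal is guarded by that literal. An occurrence in a positive literal stems from a run whose last atom is produced by $\mathsf F$ and has a $\mathsf G$-private parameter $t$. By Lemma 11, the run contains an atom with parameter $t$ whose predicate occurs negatively in $T_{\mathsf F}$. By the same lemma, the first such atom is produced by $\mathsf G$. It is therefore sent by $\mathsf G$ and provides the guard.

If $T_{\mathsf G}$ is safe too, the existential variables are guarded by symmetry.

(ii) Raz and McKenzie [12] give monotone functions that have monotone circuits of fan-in 2 with $m$ gates but require monotone depth $m^{\Omega(1)}$. Monotone formulas can be balanced to logarithmic depth [14], so these functions require monotone formulas of size $2^{m^{\Omega(1)}}$.

Take such a circuit, with gates $1,\dots,m$ in topological order and output $m$. An input gate $g$ reads $q_g$. Let $F$ be the universal closure of the conjunction of the clauses in the middle column below. Let $\lnot G$ be the existential closure of the conjunction of those in the right column.

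| | $F$ | $\lnot G$ |
|---|---|---|
| output | $a_m$ | $p(y_m)$ |
| input $g$ | $a_g\to q_g$ | $p(y_g)\to\lnot q_g$ |
| $g=h\land k$ | $a_g\to a_h$, $\ a_g\to a_k$ | $p(y_g)\to p(y_h)\lor p(y_k)$ |
| $g=h\lor k$ | $a_g\to a_h\lor a_k$ | $p(y_g)\to p(y_h)$, $\ p(y_g)\to p(y_k)$ |
| every $g$ | $a_g\land p(x)\to r_g(x)$, $\ r_g(x)\to s_g(x)$, $\ s_g(x)\to a_g$, $\ s_g(x)\to p(x)$ | |

Both sentences are U-range-restricted. Let $c_g$ be the Skolem constant for $y_g$. Build a tableau by attaching the clauses $\lnot r_g(c_g)\lor s_g(c_g)$ for $g=1,\dots,m$, each below the negative literal of the previous one.

The branch that ends in $s_g(c_g)$ contains $\lnot r_h(c_h)$ for all $h<g$. From $s_g(c_g)$ the clauses give $a_g$ and $p(c_g)$. For an input gate they then give $q_g$ and $\lnot q_g$. For any other gate they give $a_h\land p(c_h)$, and hence $r_h(c_h)$, for one of its two predecessors $h$. The remaining branch ends in $\lnot r_m(c_m)$, whereas $a_m$ and $p(c_m)$ give $r_m(c_m)$.

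So each branch is contradicted by a bounded number of ground clauses and can be closed with a bounded number of nodes. The tableau has size $O(m)$. In particular $F\models G$, and $G$ itself is a Craig-Lyndon interpolant of size $O(m)$.

If the circuit accepts $w$, then $M_w$ expands to a model of $F$: give $a_g$, $r_g$ and $s_g$ the value of gate $g$. If it rejects $w$, then $N_w\models\lnot G$: choose $y_g$ in $p$ exactly when gate $g$ has value 0. By Lemma 17, every U-range-restricted Craig-Lyndon interpolant yields a monotone formula for the function of the circuit. The bound follows.

(iii) The system Res(2) is resolution on disjunctions of conjunctions of at most two literals. We use two published results.

- Res(2) lacks feasible monotone interpolation [2]. There are propositional clause sets $A(\bar q,\bar a)$ and $B(\bar q,\bar b)$, with $\bar q$ only positive in $A$, whose unions have Res(2) refutations of polynomial size. No monotone circuits of polynomial size accept all $w$ with $A(w,\bar a)$ satisfiable and reject all $w$ with $B(w,\bar b)$ satisfiable.
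- A Res(2) refutation translates into a resolution refutation of polynomially related size, once each conjunction of two literals is given a new atom with its three defining clauses [1].

Call literals over $\bar a$ *left*, and literals over $\bar q,\bar b$ *right*. Let $F$ consist of $A$, the definitions of new nullary atoms for conjunctions of two left literals, and the three clauses of
$$\forall x\,\bigl(r_\ell(x)\leftrightarrow \ell\land p(x)\bigr)$$
for each left literal $\ell$. Let $\lnot G$ consist of $B$, the definitions for conjunctions of two right literals, and $\exists y\,(p(y)\leftrightarrow\ell')$ for each right literal $\ell'$. Both sentences are U-range-restricted, and $\bar q$ occurs only positively in $F$.

Let $c_{\ell'}$ be the Skolem constant for $\ell'$. The atom $r_\ell(c_{\ell'})$ serves as the new atom for $\ell\land\ell'$, since each of its defining clauses is derived in at most one ground resolution step. Hence there are ground resolution refutations of polynomial size.

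If $A(w,\bar a)$ is satisfiable, $M_w$ expands to a model of $F$. If $B(w,\bar b)$ is satisfiable, $N_w$ expands to a model of $\lnot G$. Lemma 17 and the first cited result give the claim. ∎

For function-free inputs, the extraction in [16] gives a U-range-restricted formula of size linear in a hyper tableau. So part (ii) also shows that no conversion to hyper tableaux is polynomial.

The proof of part (i) needs its hypothesis on functions. The sentence $\forall x\,(\lnot p(f(x))\lor q(x))$ is U-range-restricted, but its clause is not safe when $f$ is private. The same clause contradicts Lemma 12.iii of [16]. Our proof of Theorem 7 covers such inputs in the plain setting.

## 6 Conclusion

We close with related work and open issues. The closest work is [16], from which we take the two notions of range-restriction and their combination with the Horn property. Its method is also surveyed in [17]. Constructing a ground interpolant and then lifting it follows [9,15].

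Otto [11] proved Lyndon interpolation for formulas with relativized quantifiers. Access interpolation [4] refines his theorem and has effective versions for suitable analytic tableau proofs. Recent accounts are [3,6]. Relativizing two formulas to fresh domain predicates, as our test sets do, is a standard way to derive semantic characterizations from these theorems [6, Corollary 2.15]. For vocabularies with only relations and constants, the equivalences in Theorem 6.ii are thus close to what that approach gives for relativized formulas. Similarly, Corollary 15.ii is a variation of results on safe reformulation [4,8], with the constraints only required to be U-range-restricted. Our results also cover functions of positive arity, the one-sided notion of U-range-restriction and Horn interpolants, and they produce the prenex VGT form from unrestricted clausal tableaux.

Three questions remain open. We do not know whether Theorem 16.i holds without its hypothesis on functions. With equality, our linear bound refers to a tableau for the test set, and we do not know whether a tableau for the original entailment suffices. Finally, the lower bounds use the polarity condition on interpolants, and we have no unconditional lower bounds without it.

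## References

1. Atserias, A., Bonet, M.L.: On the automatizability of resolution and related propositional proof systems. Inf. Comput. 189(2), 182–201 (2004)
2. Atserias, A., Bonet, M.L., Esteban, J.L.: Lower bounds for the weak pigeonhole principle and random formulas beyond resolution. Inf. Comput. 176(2), 136–152 (2002)
3. Benedikt, M.: Interpolation and query rewriting. In: Theory and Applications of Craig Interpolation, chap. 14, pp. 503–537. Ubiquity Press (2026). arXiv:2606.15737
4. Benedikt, M., Leblay, J., ten Cate, B., Tsamoura, E.: Generating Plans from Proofs: The Interpolation-based Approach to Query Reformulation. Morgan & Claypool (2016)
5. Buresh-Oppenheim, J., Pitassi, T.: The complexity of resolution refinements. J. Symb. Log. 72(4), 1336–1352 (2007)
6. ten Cate, B., Comer, J.: Interpolation in first-order logic. arXiv:2510.03822 (2025)
7. Craig, W.: Linear reasoning. A new form of the Herbrand-Gentzen theorem. J. Symb. Log. 22(3), 250–268 (1957)
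8. Franconi, E., Kerhet, V., Ngo, N.: Exact query reformulation over databases with first-order and description logics ontologies. J. Artif. Intell. Res. 48, 885–922 (2013)
9. Huang, G.: Constructing Craig interpolation formulas. In: COCOON '95. LNCS 959, pp. 181–190. Springer (1995)
10. Lyndon, R.: An interpolation theorem in the predicate calculus. Pac. J. Math. 9, 129–142 (1959)
11. Otto, M.: An interpolation theorem. Bull. Symb. Log. 6(4), 447–462 (2000)
12. Raz, R., McKenzie, P.: Separation of the monotone NC hierarchy. Combinatorica 19(3), 403–435 (1999)
13. Van Gelder, A., Topor, R.W.: Safety and translation of relational calculus queries. ACM Trans. Database Syst. 16(2), 235–278 (1991)
14. Wegener, I.: Relating monotone formula size and monotone depth of Boolean functions. Inf. Process. Lett. 16(1), 41–42 (1983)
15. Wernhard, C.: Craig interpolation with clausal first-order tableaux. J. Autom. Reason. 65(5), 647–690 (2021)
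16. Wernhard, C.: Range-restricted and Horn interpolation through clausal tableaux. In: TABLEAUX 2023. Springer (2023). Cited with the numbering of arXiv:2306.03572
17. Wernhard, C.: Interpolation with automated first-order reasoning. arXiv:2507.01577 (2025)
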